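# MAXIMIN PRIORS OVER UNBOUNDED PARAMETER SPACES

Claude

*Autonomous unpublished manuscript*

We show that Nature always has an optimal generalized strategy in the game of estimating, under $L^p$ loss, a location parameter restricted to an arbitrary closed subset of $\mathbb R^N$. The strategy belongs to a compact set of stationary priors, on which the Bayes risk is continuous and the value of the game is unchanged. For a normal mean in a semialgebraic set under $L^2$ loss, it can be taken to be the product of Lebesgue measure on a subspace and a proper prior with exponential tails. An unbounded semialgebraic set has a proper maximin prior with exponential tails if and only if its minimax risk exceeds its minimax risk at infinity. We deduce that proper maximin priors exist over exactly sparse vectors, in every dimension and under every $L^p$ loss. For block-sparse vectors, existence undergoes a phase transition, below which the minimax risk is exactly that of an oracle who knows the support. Finally, curvature alone can create a maximin prior. It does so for cubical rank-one tensors of order at least three and for five infinite families of rank-constrained matrices.

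## 1 Introduction

A Statistician observes $X=\theta+Z$ in $\mathbb R^N$ and knows that $\theta$ lies in a closed set $\Theta$. The action $a$ costs $\ell(a-\theta)$, where $\ell(u)=\sum_i|u_i|^p$ and $p\in[1,\infty)$. If $r(\delta,\theta)$ is the risk of a rule and $B(\pi)$ the Bayes risk of a prior, the value of the game is
$$V(\Theta):=\sup_{\pi\in\mathcal M_1(\Theta)}B(\pi)=\min_\delta\sup_{\theta\in\Theta}r(\delta,\theta).$$
A maximin prior is a probability measure attaining the first supremum. We ask when one exists, and what replaces it when none does. Conventions and the standard facts (A1)–(A5) used below are in Appendix A.

Two cases are classical. If $\Theta$ is compact, a maximin prior exists (Wald, 1950). If $\Theta=\mathbb R^N$, Lebesgue measure takes its place (Kiefer, 1957), and the value is the same for sets containing arbitrarily large balls; see Marchand and Strawderman (2012). Sets of sparse vectors or of low-rank matrices fall under neither case.

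Delatte (2026) isolates the difficulty. The weak topology does not make the set of priors compact, while the vague topology does not make $B$ upper semi-continuous. Extending Bickel and Collins (1983), he overcomes it for univariate priors with an atom at zero, by crediting the mass lost at infinity with the value $V(\mathbb R)$. That class of priors is a relaxation of the problem of Donoho, Johnstone, Hoch, and Stern (1992), in which sparsity is imposed only on average. In the original problem, the worth of the lost mass is itself an unknown minimax value, and we are aware of no existence result.

In Section 2, we obtain compactness and continuity together. We represent a prior by the law of its posterior, centered at the observation. These laws belong to a compact set of *stationary priors* on which $B$ is continuous. Proposition 2.4 shows that, for every closed $\Theta$, the value $V(\Theta)$ is the maximum of $B$ over the stationary priors carried by translates of $\Theta$ and their limits. The noise need not be Gaussian.

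In Section 3, we identify maximizers. The worth of the lost mass is the largest value $V_\infty(\Theta)$ of a limit of $\Theta$ at infinity, and a proper maximin prior exists when $V(\Theta)>V_\infty(\Theta)$. For a normal mean in a semialgebraic set under $L^2$ loss, Proposition 3.4 gives
$$V(\Theta)=\dim F+B(\pi').$$
Here Nature plays Lebesgue measure on a subspace $F$ and a proper prior $\pi'$ on its orthogonal complement. Products of the two classical solutions therefore solve every semialgebraic game. Proposition 3.5 shows that the inequality $V>V_\infty$ is also necessary for a maximin prior with exponential tails.

In Section 4, we decide this inequality in several models, without having to compute $V$. It holds for $k$-sparse vectors in $\mathbb R^n$, for all $1\le k<n$ and all $p$. Under $L^2$ loss, it also holds for identifiable sparse regression. For $k$ active blocks among $n$ blocks of large size $d$, a transition occurs at
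$$\log n\approx\frac{1-\log 2}{2}\,d\qquad\text{when }\log k=o(d).$$
Above it, a maximin prior exists. Below it, there is none and the minimax risk is exactly $kd$. For smooth cones, we give a sufficient condition in terms of curvature. An extension of it shows that the set of singular $n\times n$ matrices has a maximin prior for every $n$. Earlier work on block-sparse and low-rank denoising, such as Donoho, Johnstone, and Montanari (2013) and Donoho and Gavish (2014), gives bounds, asymptotic values, and exact risks for particular classes of rules.

## 2 A topology on priors for arbitrary location games

In Sections 2 and 3.1, the law $\gamma$ of $\theta-X$ has a bounded, continuous, positive density $\phi$, and $\gamma(\ell)<\infty$.

For a rule $\delta$ and $T>0$, let $\delta^T(x)$ be the coordinatewise projection of $\delta(x)$ onto $x+[-T,T]^N$. Its loss is at most $w_T(\theta-x)$, where $w_T(u):=N(T+|u|_\infty)^p$. It is also at most the loss of $\delta$ when $|\theta-x|_\infty\le T$. Hence
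$$r(\delta^T,\theta)\le r(\delta,\theta)+\varepsilon_T,\qquad \varepsilon_T:=\int_{|u|_\infty>T}w_T\,d\gamma\xrightarrow[T\to\infty]{}0.\tag{2.1}$$

### 2.1 Stationary priors

For a non-zero Radon measure $\xi$, let $f_\xi(x):=\int\phi(\theta-x)\,d\xi(\theta)$. When $f_\xi(x)<\infty$, let $\mu_{\xi,x}$ be the posterior law of $\theta-x$ given $X=x$.

Every $\mu\in\mathcal M_1(\mathbb R^N)$ equals $\mu_{\xi,0}$ for the possibly improper prior $\xi=\mu/\phi$. For this $\xi$, put $\rho_\mu(h):=f_\xi(h)$ and $\mu^h:=\mu_{\xi,h}$. Then $\rho_\mu(0)=1$ and
$$\rho_{\mu^h}(h')=\rho_\mu(h+h')/\rho_\mu(h).\tag{2.2}$$

**Definition 1** (Stationary Prior). The law $P$ of a random measure $\mu\in\mathcal M_1(\mathbb R^N)$ is a stationary prior if:

1. $\mathbb E\mu=\gamma$;
2. $\mathbb E[\rho_\mu(h)G(\mu^h)]=\mathbb E[G(\mu)]$ for every $h\in\mathbb R^N$ and every Borel $G\ge0$.

Its Bayes risk is $B(P):=\mathbb E\,v(\mu)$, where $v(\mu):=\inf_a\int\ell(a-u)\,d\mu(u)$.

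The first condition gives $\mathbb E\rho_\mu(h)=1$, so $\mu^h$ is defined almost surely.

For a proper prior $\pi$, let $P_\pi$ be the law of $\mu=\mu_{\pi,X}$ when $X$ has density $f_\pi$. Here $\rho_\mu(h)=f_\pi(X+h)/f_\pi(X)$ and $\mu^h=\mu_{\pi,X+h}$. Thus $P_\pi$ is stationary, and $B(P_\pi)=B(\pi)$. Lebesgue measure corresponds to the constant $\mu=\gamma$.

**Lemma 2.1.** *The stationary priors form a weakly compact set on which $B$ is continuous. The map $\pi\mapsto P_\pi$ is weakly continuous.*

*Proof.* Laws of random probability measures with a common mean are tight, by Markov's inequality. Let $P_n\to P$ with each $P_n$ stationary. By Skorokhod's representation, we may assume $\mu_n\to\mu$ almost surely, and then $\mathbb E\mu=\gamma$.

For every continuous $g\in L^1(\gamma)$, we have $\mu_n(g)\to\mu(g)$ in $L^1$. This is clear for bounded $g$, and replacing $g$ by a bounded truncation $\tilde g$ costs at most $2\gamma(|g-\tilde g|)$.

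Apply this to $u\mapsto g(u-h)\phi(u-h)/\phi(u)$ with $g$ bounded and continuous. We obtain $\rho_{\mu_n}(h)\to\rho_\mu(h)$ in $L^1$ and $\mu_n^h\to\mu^h$ in probability. The second condition of Definition 1 passes to the limit for bounded continuous $G$, and hence holds for all $G$.

Apply it also to $g=\ell$. Then $\mu_n\to\mu$ in probability for the $p$-Wasserstein distance, with respect to which $v^{1/p}$ is Lipschitz. The variables $v(\mu_n)\le\mu_n(\ell)$ are uniformly integrable, so $B(P_n)\to B(P)$.

Finally, if $\pi_n\to\pi$, then $f_{\pi_n}(x)\to f_\pi(x)$ and $\mu_{\pi_n,x}\to\mu_{\pi,x}$ for every $x$. Scheffé's lemma gives $P_{\pi_n}\to P_\pi$. □

**Corollary 2.2.** *The Bayes risk is weakly continuous on $\mathcal M_1(\mathbb R^N)$. If every point of a closed set $L$ is a limit of points $\theta_n\in\Theta_n$, then $V(L)\le\liminf V(\Theta_n)$.*

*Proof.* The first claim follows from Lemma 2.1. It implies that $V(L)$ is a supremum over finitely supported priors. Each of these is a weak limit of priors on the sets $\Theta_n$. □

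In particular, $\mu\mapsto V(\operatorname{supp}\mu)$ is lower semi-continuous, and hence measurable.

*Reference.* Working with the law of the posterior goes back to Blackwell (1951). Viewing a measure from a random point is the idea of Benjamini and Schramm (2001). The second condition of Definition 1 is a smoothed form of the mass-transport principle; see Aldous and Lyons (2007) and Last and Thorisson (2009).

### 2.2 A general existence theorem

The next lemma shows that stationary priors give Nature no advantage over proper ones.

**Lemma 2.3.** *Every stationary prior satisfies $B(P)\le\mathbb E\,V(\operatorname{supp}\mu)$.*

*Proof.* Let $Q_0=[0,K]^N$ and $Q=Q_0-U$, where $U$ is uniform on $Q_0$ and independent of $\mu$. Write $\rho_\mu(Q)=\int_Q\rho_\mu(h)\,dh$, which is almost surely positive and finite. We claim that, for Borel $G\ge0$,
$$\mathbb E\,G(\mu,Q)=\mathbb E\left[\frac1{\rho_\mu(Q)}\int_QG(\mu^h,Q-h)\,\rho_\mu(h)\,dh\right].\tag{2.3}$$
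With $h=u'-u$, the right side is
$$K^{-N}\iint_{Q_0^2}\mathbb E\left[\frac{\rho_\mu(h)\,G(\mu^h,Q_0-u')}{\rho_\mu(Q_0-u)}\right]du\,du'.$$
By (2.2), $1/\rho_\mu(Q_0-u)=\rho_{\mu^h}(-h)/\rho_{\mu^h}(Q_0-u')$. Stationarity turns the inner expectation into
$$\mathbb E\big[G(\mu,Q_0-u')\,\rho_\mu(u-u')/\rho_\mu(Q_0-u')\big].$$
Integrating in $u$ proves (2.3).

Now fix $\mu$ and $Q$. Let $\xi=\mu/\phi$ and $S=\operatorname{supp}\mu$, and let $\delta$ be minimax over $S$. Define
$$Q^-=\{\theta:\theta+[-T,T]^N\subseteq Q\},\qquad W(\mu,Q)=\int_{u\notin Q^-}w_T(u)\,d\mu(u).$$
Using the action $\delta^T(h)$ at the observation $h$ gives
$$\rho_\mu(h)\,v(\mu^h)\le\int_{Q^-}\ell(\delta^T(h)-\theta)\,\phi(\theta-h)\,d\xi(\theta)+\rho_\mu(h)\,W(\mu^h,Q-h).$$
By (2.1), the first term on the right integrates in $h$ to at most $(V(S)+\varepsilon_T)\,\xi(Q^-)$. Moreover, $\rho_\mu(Q)\ge\gamma([-T,T]^N)\,\xi(Q^-)$. Applying (2.3) to $v$ and to $W$, we obtain
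$$B(P)\le\frac{\mathbb E\,V(S)+\varepsilon_T}{\gamma([-T,T]^N)}+\int w_T(u)\,\mathbb P(u\notin Q^-)\,d\gamma(u).$$
The last term vanishes as $K\to\infty$ by dominated convergence. It remains to let $T\to\infty$. □

Let $\mathcal H(\Theta)$ be the closure of $\{\Theta-t:t\in\mathbb R^N\}$ in the compact space of closed sets. Let $\mathcal L(\Theta)\subseteq\mathcal H(\Theta)$ consist of the *limits at infinity*, that is, the limits of $\Theta-t_n$ with $|t_n|\to\infty$.

A measure is *carried* by a family of sets if its support lies in a member of the family. A stationary prior is carried by the family if $\mu$ is, almost surely. The measures carried by a closed family form a weakly closed set. Indeed, $\mu_n\to\mu$ and $\operatorname{supp}\mu_n\subseteq L_n\to L$ imply $\operatorname{supp}\mu\subseteq L$.

**Proposition 2.4** (Existence Theorem). *For every non-empty closed $\Theta\subseteq\mathbb R^N$,*
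$$V(\Theta)=\max\{B(P):P\text{ is stationary and carried by }\mathcal H(\Theta)\}.$$
*Every maximizing sequence $\pi_n\in\mathcal M_1(\Theta)$ has a subsequence along which $P_{\pi_n}$ converges to a maximizer.*

*Proof.* The stationary priors carried by $\mathcal H(\Theta)$ form a closed, hence compact, set. It contains $P_\pi$ for every $\pi\in\mathcal M_1(\Theta)$. Corollary 2.2 gives $V(L)\le V(\Theta)$ for $L\in\mathcal H(\Theta)$, so $B\le V(\Theta)$ on this set by Lemma 2.3. Both claims follow from the continuity of $B$. □

## 3 From stationary priors to proper maximin priors

### 3.1 The value at infinity

Let $\Theta^t:=\Theta\cap\{|\theta|\ge t\}$ and $V_\infty(\Theta):=\lim_{t\to\infty}V(\Theta^t)$.

**Proposition 3.1.** *For every closed $\Theta$, we have $V_\infty(\Theta)=\max_{L\in\mathcal L(\Theta)}V(L)$.*

*Proof.* We may assume that $\Theta$ is unbounded. Corollary 2.2 gives $V(L)\le V_\infty(\Theta)$ for all $L\in\mathcal L(\Theta)$.

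Choose $\pi_n\in\mathcal M_1(\Theta^n)$ with $B(\pi_n)\to V_\infty(\Theta)$, and let $P$ be a limit point of $P_{\pi_n}$. Under $\pi_n$, we have $|X|\to\infty$ in probability. By the Portmanteau theorem, $P$ is carried by the closure of $\{\Theta-t:|t|\ge j\}$ for every $j$. By compactness, it is carried by $\mathcal L(\Theta)$. Lemma 2.3 gives $V_\infty(\Theta)=B(P)\le\mathbb E\,V(\operatorname{supp}\mu)$, so $V(\operatorname{supp}\mu)=V_\infty(\Theta)$ almost surely. □

We now consider the gap condition

(**G**) $\quad V(\Theta)>V_\infty(\Theta)$.

**Proposition 3.2.** *Under* (**G**), *every maximizing sequence is tight and a maximin prior exists. If, moreover, $\gamma$ is standard normal, there is $\eta>0$ such that every maximin prior satisfies $\int e^{\eta|\theta|}d\pi(\theta)<\infty$.*

*Proof.* Suppose that a maximizing sequence converges vaguely to a measure $\pi$ of mass $\alpha$. Let $\delta_0$ and $\delta_t$ be minimax over $\Theta$ and $\Theta^t$. Let $\delta$ equal $\delta_0^T$ on $\{|x|\le R\}$ and $\delta_t^T$ elsewhere.

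The risk of $\delta$ is bounded and continuous, because its loss is dominated by $w_T$. Its upper limit as $|\theta|\to\infty$ in $\Theta$ is at most $V(\Theta^t)+\varepsilon_T$. Therefore
$$V(\Theta)\le\int r(\delta,\theta)\,d\pi(\theta)+(1-\alpha)\big(V(\Theta^t)+\varepsilon_T\big).$$
Letting $R\to\infty$, and then $T,t\to\infty$, gives $V\le\alpha V+(1-\alpha)V_\infty$. Thus $\alpha=1$. Tightness follows, and existence follows from Corollary 2.2.

Tightness of all maximizing sequences yields $\eta_0,t_0>0$ such that, for $\tilde\pi\in\mathcal M_1(\Theta)$,
$$B(\tilde\pi)\ge V(\Theta)-\eta_0\quad\Longrightarrow\quad\tilde\pi(|\theta|\le t_0)\ge1/2.\tag{3.1}$$

Let $\gamma$ be normal, let $\pi$ be maximin, and take $\tilde\pi\propto e^{\eta\min(|\theta|,j)}\pi$ with $\eta\le1$. By (A1), $\delta_0$ is Bayes for $\pi$ and has average risk $V(\Theta)$ under $\tilde\pi$. We show that it is nearly Bayes for $\tilde\pi$.

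Write $\mu=\mu_{\pi,x}$, $\nu=\mu_{\tilde\pi,x}$ and $A=\nu(e^{2|\cdot|})\ge1$. Then $d\mu/d\nu=g/\nu(g)$ with $|\log g(u)|\le\eta|u|$. Since $|g(u)-1|\le\eta e^{|u|}$ and $1/\nu(g)\le\nu(1/g)\le A$, we have
$$\left|\frac{d\mu}{d\nu}(u)-1\right|\le2\eta A^2e^{|u|}.$$
Let $a_\mu=\delta_0(x)-x$ and $a_\nu$ be optimal actions for $\mu$ and $\nu$. They satisfy $\ell(a_\mu)\le2^p\mu(\ell)$ and $\ell(a_\nu)\le2^p\nu(\ell)$. Hence $D(u):=\ell(a_\mu-u)-\ell(a_\nu-u)$ satisfies $|D(u)|\le CA^2e^{|u|}$, with $C$ depending only on $N$ and $p$. As $\mu(D)\le0$,
$$\nu(D)\le(\nu-\mu)(D)\le2C\eta A^5.$$
Under $\tilde\pi$ we have $\mathbb E\nu=\gamma$, so $\mathbb EA^5\le\gamma(e^{10|\cdot|})$. Thus $B(\tilde\pi)\ge V(\Theta)-C'\eta$, uniformly in $j$. For small $\eta$, (3.1) gives $\int e^{\eta\min(|\theta|,j)}d\pi\le2e^{\eta t_0}$. We conclude by letting $j\to\infty$. □

*Reference.* The patching of two rules adapts the proof of Proposition 4.7 in Delatte (2026). Condition (**G**) is a strict inequality of the kind used in concentration-compactness (Lions, 1984). We were also guided by the theory of Schrödinger operators, where limits at infinity determine the essential spectrum and isolated ground states decay exponentially; see Agmon (1982), Hunziker and Sigal (2000), and Last and Simon (2006).

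### 3.2 Semialgebraic parameter spaces

From now on, the noise is standard normal, and $p=2$ unless stated otherwise.

**Lemma 3.3.** *Let $\Theta$ be closed and semialgebraic. Then every $L\in\mathcal H(\Theta)$ is semialgebraic. If $L\in\mathcal L(\Theta)$, there is a semialgebraic curve $t(s)$ with $|t(s)|=s$ such that $\Theta-t(s)\to L$ as $s\to\infty$. Its derivative tends to a unit vector $e$, and $L+\mathbb Re=L$.*

*Proof.* The first claim is (A5). It implies that the distance from $\Theta-t$ to $L$ is a semialgebraic function of $t$. Curve selection provides the curve, which can be parametrized by its norm for large $s$.

By the monotonicity theorem, $t(s)/s$ tends to a unit vector $e$, and each coordinate of $t'(s)$ has a limit in $[-\infty,\infty]$. L'Hôpital's rule gives $t'(s)\to e$. Hence $t(s+c)-t(s)\to ce$, and so $L-ce=L$, for every real $c$. □

**Proposition 3.4** (Structure Theorem). *Let $\Theta$ be non-empty, closed and semialgebraic. There exist a subspace $F$, a closed set $L'\subseteq F^\perp$ with $F+L'\in\mathcal H(\Theta)$, and a maximin prior $\pi'$ over $L'$ with an exponential moment, such that*
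$$V(\Theta)=\dim F+B(\pi').$$
*In particular, the product of $\pi'$ with Lebesgue measure on $F$ attains the maximum in Proposition 2.4.*

*Proof.* Consider the pairs $(L,F)$ in which $L\in\mathcal H(\Theta)$ is non-empty, $V(L)=V(\Theta)$, and $F$ is a subspace with $L+F=L$. The pair $(\Theta,\{0\})$ is one of them. Choose a pair with $\dim F$ maximal, and set $L'=L\cap F^\perp$. This set is semialgebraic, and $V(\Theta)=\dim F+V(L')$ by (A2).

If $L'$ is compact or satisfies (**G**), it has the required prior by Corollary 2.2 or Proposition 3.2. Otherwise, Proposition 3.1 gives $L''\in\mathcal L(L')$ with $V(L'')=V(L')>0$. By Lemma 3.3, $L''$ is invariant along a line in $F^\perp$. Since $F+L''\in\mathcal H(L)\subseteq\mathcal H(\Theta)$, this contradicts the choice of $F$. □

**Proposition 3.5** (Characterization). *An unbounded closed semialgebraic set has a maximin prior with an exponential moment if and only if it satisfies* (**G**). *More precisely, if $\pi$ is maximin and $\int e^{\eta|\theta|}d\pi<\infty$ for some $\eta>0$, then $\eta^2\le V(\Theta)-V_\infty(\Theta)$.*

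*Proof.* By Proposition 3.2, only the last claim needs proof. Let $\delta$ be the Bayes rule of $\pi$, which is minimax, and let $\Phi(\theta)=\mathbb E_\theta\log f_\pi(X)$. Jensen's inequality and the exponential moment give
$$\Phi(\theta)\le\log(\phi*\phi*\pi)(\theta)\le C-\eta|\theta|.\tag{3.2}$$
By (A3), $\nabla\Phi(\theta)=\mathbb E_\theta\delta-\theta$ is the bias of $\delta$, so it is bounded on $\Theta$. Let $\nu$ be a finitely supported prior on $\Theta$. Subtracting the average bias from $\delta$ lowers its average risk under $\nu$ by the squared norm of that bias. Hence
$$\Big|\int\nabla\Phi\,d\nu\Big|^2\le V(\Theta)-B(\nu).\tag{3.3}$$

Take a non-empty $L\in\mathcal L(\Theta)$, the curve $t(s)$ of Lemma 3.3, and a prior $\nu$ with weights $w_i$ at finitely many points $\theta_i\in L$. Choose semialgebraic curves $\theta_i(s)\in\Theta$ with $\theta_i(s)-t(s)\to\theta_i$. As in Lemma 3.3, $\theta_i'(s)\to e$.

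The prior with weights $w_i$ at the points $\theta_i(s)$ has Bayes risk $B(\nu)+o(1)$. By (3.3),
$$\frac{d}{ds}\sum_iw_i\,\Phi(\theta_i(s))\ge-\sqrt{V(\Theta)-B(\nu)}-o(1).$$
Integrating and comparing with (3.2) gives $\eta^2\le V(\Theta)-B(\nu)$. We conclude by maximizing over $\nu$ and $L$. □

*Remark 3.1.* Proposition 3.4 fails for general closed sets. The members of $\mathcal H(\mathbb Z)$ contain no line, and they have no maximin prior, since by uniqueness it would be periodic. Proposition 3.5 does not exclude a maximin prior with heavy tails when $V=V_\infty$.

## 4 Applications: sparse and low-rank normal means

Condition (**G**) has consequences for the Statistician as well. For $p>1$, the minimax rule is then the unique Bayes rule of a proper prior, so it is unique and admissible.

### 4.1 Maximin priors over sparse vectors

Let $\Theta$ be a finite union of subspaces. For $e\neq0$, let $\Theta_e$ be the union of those that contain $e$. If $|t_n|\to\infty$ and $t_n/|t_n|\to e$, the distance from $t_n$ to each of the other subspaces diverges. Corollary 2.2 and Proposition 3.1 therefore give
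$$V_\infty(\Theta)\le\max_{e\ne0}V(\Theta_e).\tag{4.1}$$

**Lemma 4.1.** *Suppose that $F$ is a coordinate axis and $p\ge1$, or that $\dim F\le2$ and $p=2$. Let $\pi'$ be a prior on $F^\perp$. Suppose that the rule $\delta=(\delta_F,\delta_\perp)$ has risk at most $V(F)+B(\pi')$ on $F+\operatorname{supp}\pi'$. Then $\delta_F=X_F$ a.e. If $p=2$, then $\delta_\perp$ is a.e. the Bayes rule of $\pi'$ applied to $X_\perp$.*

*Proof.* Fix $\theta_F$ and draw $\theta_\perp$ from $\pi'$. The average loss of $\delta_\perp$ is at least $B(\pi')$. Thus $\delta_F$, with $X_\perp$ viewed as a randomization, has risk at most $V(F)$ at every $\theta_F$.

By (A4), the rule $(\delta_F+X_F)/2$ has risk exactly $V(F)$. So the convexity inequality for its loss is almost surely an equality, for each $\theta_F$. If $p>1$, this gives $\delta_F=X_F$. If $p=1$, almost surely no rational lies strictly between $\delta_F$ and $X_F$, with the same conclusion. The average loss of $\delta_\perp$ then equals $B(\pi')$, which gives the last claim. □

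Let $\Theta_{n,k}$ be the set of vectors in $\mathbb R^n$ with at most $k$ non-zero coordinates.

**Proposition 4.2.** *For all $1\le k<n$ and all $p\in[1,\infty)$, the set $\Theta_{n,k}$ satisfies* (**G**). *It therefore has a maximin prior with an exponential moment.*

*Proof.* We use induction on $k$. The set $\Theta_{n-1,k-1}$ has a maximin prior $\pi'$, trivially so when $k=1$. If (**G**) fails, (4.1) gives $V(\Theta_{n,k})\le m_p+B(\pi')$. Applying Lemma 4.1 to each axis shows that the minimax rule is $X$. Hence $B(\pi')\ge(n-1)m_p$.

It follows that the identity is a Bayes rule for each univariate marginal $\pi_i'$. The first-order condition then reads $(\psi\phi)*\pi_i'=0$ a.e., where $\psi(u)=\operatorname{sign}(u)|u|^{p-1}$. The Fourier transform of $\psi\phi$ is analytic and not identically zero. The characteristic function of $\pi_i'$ must therefore vanish on a dense set, which is impossible. □

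Under $L^2$ loss, symmetry is not needed. Call a *flat* any intersection of one or more members of a given family of subspaces.

**Proposition 4.3.** *Let $\Theta$ be the union of a finite family of at least two subspaces, none containing another, whose intersection is $\{0\}$. Suppose that $\dim F'-\dim F\le2$ whenever $F\subset F'$ are flats with no flat strictly between them. Then $\Theta$ satisfies* (**G**).

*Proof.* We use induction on the size of the family. Each non-empty $\Theta_e$ lies in the union $\Theta_F$ of the members that contain some minimal non-zero flat $F$. We have $\dim F\le2$ and $\Theta_F=F+\Theta'$ with $\Theta'\subseteq F^\perp$. The set $\Theta'$ is either $\{0\}$ or the union of a smaller family satisfying the hypotheses. It thus has a maximin prior $\pi'$.

If (**G**) fails, then $V(\Theta)\le\dim F+B(\pi')$ for some such $F$. Lemma 4.1 identifies the minimax rule $\delta$, and the last inequality in (A3) gives
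$$r(\delta,\theta)\ge\mathbb E_\theta\operatorname{dist}(X,\Theta_F)^2-N.$$
Some member of the family does not contain $F$. That member is not contained in $\Theta_F$, since a real vector space is not a finite union of proper subspaces. The risk of $\delta$ is unbounded on it, a contradiction. □

*Remark 4.1.* Let $D$ be a matrix with $n>k\ge1$ columns, any $\min(2k,n)$ of which are linearly independent. Proposition 4.3 applies to $\{D\beta:\beta\in\Theta_{n,k}\}$, whose flats are the spans of at most $k$ columns. Every identifiable sparse regression therefore has a maximin prior under prediction loss.

### 4.2 A phase transition for block-sparse vectors

Let $\Theta_{n,k}^{(d)}$ be the set of $(\theta_1,\dots,\theta_n)\in(\mathbb R^d)^n$ with at most $k$ non-zero blocks. Define
$$\Lambda(x)=\frac{x-1-\log x}2,\qquad\kappa=\Lambda(2)=\frac{1-\log2}2.$$

**Proposition 4.4.** *For every $\varepsilon>0$ there is $d_0$ such that, for all $d\ge d_0$ and $1\le k<n$:*

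1. *if $\log(n-k)\le(\kappa-\varepsilon)d$, then $V(\Theta^{(d)}_{n,k})=kd$ and no maximin prior exists;*
2. *if $\log(n/k)\ge(\kappa+\varepsilon)d$, then* (**G**) *holds and a maximin prior exists.*

*Proof.* For the first claim, $V\ge kd$ because the set contains a subspace of dimension $kd$. It suffices to find a rule whose risk is strictly less than $kd$ at every point.

Choose $x\in(1,2)$ with $\Lambda(x)>\kappa-\varepsilon/2$. Consider the thresholded James–Stein rule
$$J(y)=\Big(1-\frac{d-2}{|y|^2}\Big)\,y\,\mathbf 1\{|y|^2>xd\}.$$
We claim that, for some $c>0$ and all large $d$,
$$\mathbb E|J(\vartheta+Z)-\vartheta|^2\le d-\frac{c\,d^2}{d+|\vartheta|^2}\qquad\text{for all }\vartheta\in\mathbb R^d.\tag{4.2}$$

Suppose first that $|\vartheta|^2/d\to b\le16$ as $d\to\infty$. The James–Stein loss divided by $d$ tends in probability to $b/(1+b)$. The indicator equals one with probability tending to one, unless $b\le x-1$. By uniform integrability, the risk divided by $d$ has upper limit at most $\max(16/17,\,x-1)<1$.

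If instead $|\vartheta|^2\ge16d$, the indicator vanishes with probability at most $e^{-|\vartheta|^2/8}$. The risk is then at most
$$d-\frac{(d-2)^2}{d+|\vartheta|^2}+|\vartheta|^2e^{-|\vartheta|^2/8}.$$
This proves (4.2).

Now apply $J$ to the $k$ blocks of $X$ with the largest norms, and estimate the other blocks by zero. Let $S$ be a set of $k$ indices containing the support of $\theta$, and let $W=\max_{i\notin S}|X_i|$. Pair each unselected index in $S$ with a selected index outside $S$. This shows that the loss is at most
$$\sum_{i\in S}\Big(|J(X_i)-\theta_i|^2+\big(|\theta_i|^2+W^2\big)\mathbf 1\{|X_i|\le W,\ W^2>xd\}\Big).$$
On the indicated event, $|\theta_i|\le W+|Z_i|$ and $d\le W^2$. The second term is therefore at most
$$\frac{4(W+|Z_i|)^4\,\mathbf 1\{W^2>xd\}}{d+|\theta_i|^2}.$$
By a union bound and the chi-square tail, the numerator has mean at most $(n-k)e^{-(\Lambda(x)+o(1))d}$, which tends to zero. With (4.2), each of the $k$ summands has mean less than $d$.

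For the second claim, let $s=\log(n/k)$. Soft thresholding of the block norms at $t=\sqrt d+\sqrt{2s}$ gives
$$V(\Theta_{n,k}^{(d)})\le k(\sqrt d+t)^2+2ne^{-s}\le Ck(d+s).$$
Let $\delta$ be minimax, and write $V'=V(\Theta^{(d)}_{n-1,k-1})$. By concavity of $B$, there is a permutation-invariant prior $\pi'$ on $\Theta^{(d)}_{n-1,k-1}$ with $B(\pi')\ge V'-1$. Fix $\sigma^2>1$ with $\Lambda(1+\sigma^2)<\kappa+\varepsilon/4$.

Draw an index $I$ uniformly, and draw the other blocks from $\pi'$. Let $\theta_I=0$ under $\mathbb P_0$, and let $\theta_I$ have independent $N(0,\sigma^2)$ coordinates under $\mathbb P_1$. Under $\mathbb P_0$ and given $(\theta,X)$, the index $I$ is uniform among the null blocks. Hence, for large $d$,
$$\mathbb P_0(|\delta_I|>1)\le\frac{Ck(d+s)}{n-k}\le e^{-(\kappa+\varepsilon/2)d}.$$

The likelihood ratio for $(I,X)$ depends only on $X_I$. Under $\mathbb P_1$, its logarithm divided by $d$ tends in probability to $\Lambda(1+\sigma^2)$. Thus $\mathbb P_1(|\delta_I|>1)\to0$, uniformly in $n$ and $k$.

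Under $\mathbb P_1$, the block $I$ therefore costs at least $(\sigma^2-o(1))d$, and the other blocks cost at least $B(\pi')$. For large $d$, this gives $V>V'+d$. On the other hand, $V_\infty\le V'+d$ by (4.1). □

### 4.3 Maximin priors over tensors and matrices

Let $M\subset\mathbb R^N$ be a smooth submanifold of dimension $d$. Write $\mathrm{II}$ for its second fundamental form, and $H=\sum_i\mathrm{II}(e_i,e_i)$ for an orthonormal tangent basis $(e_i)$. For a normal vector $w$, define $A_w$ by $\langle A_we,e'\rangle=\langle\mathrm{II}(e,e'),w\rangle$.

The next lemma measures what Nature gains by spreading a prior along $M$ while playing another prior $\pi'$ in the normal directions. The point mass at zero, for which $c=0$, is always an allowed choice of $\pi'$.

**Lemma 4.5.** *Let $\pi'$ be a prior on $\mathbb R^{N-d}$ with a finite fourth moment and expected posterior covariance $cI$. Suppose that the normal spaces of $M$ carry isometric copies $\pi'_s$ of $\pi'$, preserved by parallel transport in the normal bundle. Let $\chi\in C_c^\infty(M)$ with $\int\chi^2=1$. Let $\pi_t$ be the law of $ts+w$, where $s$ has density $\chi^2$ and $w\sim\pi'_s$. Then, as $t\to\infty$,*
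$$B(\pi_t)\ge d+B(\pi')+\frac1{t^2}\int_M\left[\Big(\frac{3+c^2}2|\mathrm{II}|^2-|H|^2\Big)\chi^2-4|\nabla\chi|^2\right]-O(t^{-3}).$$

*Proof.* We work on $tM$, and write $s$ for the base point and $q$ for its density. On the support of $q$, we have $\mathrm{II}=O(t^{-1})$, with derivatives of order $t^{-2}$. Also $\mathbb E|\nabla\log q|^2=4t^{-2}\int_M|\nabla\chi|^2$.

Split $X-s=\tau+\nu$ into tangent and normal parts. Given $s$, the vector $\tau$ is standard normal and independent of $\nu$. Let $g$ and $\Sigma$ be the mean and covariance of $w$ given $(s,X)$, and put $z=\nu-g$. By (A3), given $s$,
$$\mathbb Ez=0,\qquad\mathbb E\,z\nu^\top=I,\qquad\mathbb E\,zz^\top=(1-c)I.$$

Let $f(s,X)$ be the joint density. Write $D_e$ for the derivative in $s$ along a tangent vector $e$, at fixed $X$. Differentiating the tangent projection gives $D_e\tau=-e+A_\nu e+\mathrm{II}(e,\tau)$. The normal part of $D_e\nu$ is thus $-\mathrm{II}(e,\tau)$. Since the priors $\pi'_s$ are parallel, (A3) yields
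$$D_ez=-A_ze-(I-\Sigma)\,\mathrm{II}(e,\tau),\qquad\nabla\log f=\nabla\log q+\tau-A_g\tau.$$

Put $\beta=(1-c)/2$. In a frame $(e_i)$ that is geodesic at $s$, define
$$Ke=e+A_\nu e+\beta\,\mathrm{II}(e,\tau),\qquad\psi=K\nabla\log f+\sum_iD_{e_i}(Ke_i).$$
Each coordinate of $f\psi$ is a divergence in $s$. Hence $\mathbb E[\psi\mid X]=0$, and integration by parts gives
$$\mathbb E\langle z,\psi\rangle=-\mathbb E\sum_i\langle D_{e_i}z,Ke_i\rangle=\big(1+\beta(1-c)\big)\,\mathbb E|\mathrm{II}|^2.$$

Up to an error of order $t^{-2}$ in $L^2$,
$$\psi-\tau=\nabla\log q+H+A_z\tau+\beta\big(\mathrm{II}(\tau,\tau)-H\big).$$
The four terms are orthogonal in $L^2$, so
$$\mathbb E|\psi-\tau|^2=\mathbb E|\nabla\log q|^2+\mathbb E|H|^2+(1-c+2\beta^2)\,\mathbb E|\mathrm{II}|^2+O(t^{-3}).$$

Finally, $\mathbb E[\theta\mid s,X]=X-\tau-z$, and this estimate has mean squared error $B(\pi')$. Therefore
$$\begin{aligned}B(\pi_t)-B(\pi')&=\mathbb E\big|\tau+z-\mathbb E[\tau+z\mid X]\big|^2\\&\ge2\,\mathbb E\langle\tau+z,\psi\rangle-\mathbb E|\psi|^2\\&=d+2\,\mathbb E\langle z,\psi\rangle-\mathbb E|\psi-\tau|^2.\end{aligned}$$
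The total coefficient of $\mathbb E|\mathrm{II}|^2$ is $1+c+(1-c)^2/2=(3+c^2)/2$. Rescaling to $M$ completes the proof. □

*Reference.* The role of curvature in second-order risk goes back to Efron (1975). Butler and Levit (2007) expand the Bayes risk for priors on a manifold. The proof above is a van Trees argument in the manner of Gill and Levit (1995).

Suppose that $M$ is a cone over a compact submanifold of the unit sphere. The sharp Hardy inequality says that the infimum of $4\int|\nabla\chi|^2\big/\int|s|^{-2}\chi^2$ over radial $\chi$ is $(d-2)^2$. Lemma 4.5 then gives $B(\pi_t)>d+B(\pi')$, for some $\chi$ and $t$, under the following condition.

(**K**) The average of $\frac{3+c^2}2|\mathrm{II}|^2-|H|^2$ over $M\cap\{|s|=1\}$ exceeds $(d-2)^2$.

**Proposition 4.6.** *Let $\Theta$ be a closed cone such that $M=\Theta\setminus\{0\}$ is a smooth submanifold satisfying* (**K**) *with $c=0$. Then $\Theta$ satisfies* (**G**). *This holds for the tensors of rank at most one in $(\mathbb R^n)^{\otimes j}$, for all $n\ge2$ and $j\ge3$.*

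*Proof.* The non-empty limits of $\Theta$ at infinity are affine spaces of dimension $d$. Hence $V_\infty=d<V$.

Consider rank-one tensors of format $(a_1+1)\times\dots\times(a_j+1)$, for which $d=1+\sum_ia_i$. At $e_1\otimes\dots\otimes e_1$, take as tangent coordinates the radial one and vectors $u_i\perp e_1$ in each factor. The quadratic normal term of $\bigotimes_i(e_1+u_i)$ is $\sum_{i<i'}u_i\otimes u_{i'}$, with $e_1$ in the remaining factors. Thus
$$H=0,\qquad|\mathrm{II}|^2=2\sum_{i<i'}a_ia_{i'}.\tag{4.3}$$
When every $a_i$ equals $a\ge1$, condition (**K**) reads $\frac32j(j-1)a^2>(ja-1)^2$. This is true for $j\ge3$. □

Sets of matrices of higher rank are singular, and only part of the signal may escape to infinity. This is where the normal prior in Lemma 4.5 is needed.

**Proposition 4.7.** *Let $(a,b)$ be one of $(1,1)$, $(1,2)$, $(2,2)$, $(2,3)$, $(3,3)$. For every $k\ge1$, the set $\Theta_k$ of real $(k+a)\times(k+b)$ matrices of rank at most $k$ satisfies* (**G**). *It has a unique maximin prior, and its minimax risk is strictly larger than its dimension $k(k+a+b)$.*

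*Proof.* Put $m=k+a-1$ and $n=k+b-1$. We first show that
$$V_\infty(\Theta_k)\le m+n+1+V(\Theta_{k-1}).\tag{4.4}$$
Let $\Theta_k-t_j\to L$ with $|t_j|\to\infty$. After passing to a subsequence and rotating, we may assume that $t_j=\operatorname{diag}(\sigma_j,t_j')$ with scalars $\sigma_j\to\infty$. If $t_j+Y\in\Theta_k$ with $Y$ bounded, the Schur complement
$$t_j'+Y_{22}-Y_{21}Y_{12}/(\sigma_j+Y_{11})$$
belongs to $\Theta_{k-1}$. Every point of $L$ is thus a limit of points of $\mathbb R^{m+n+1}\times(\Theta_{k-1}-t_j')$. Corollary 2.2 and Proposition 3.1 give (4.4).

We now use induction on $k$, starting from $\Theta_0=\{0\}$. The set $\Theta_{k-1}$ has a maximin prior $\pi'$ with an exponential moment, and $B(\pi')\ge mn-ab$. By uniqueness, $\pi'$ is invariant under $O(m)\times O(n)$. This group acts irreducibly, so the expected posterior covariance is $cI$, with $c\ge1-ab/(mn)$.

Let $M$ be the cone of rank-one $(m+1)\times(n+1)$ matrices. Its normal space at $\sigma uv^\top$ is $u^\perp\otimes v^\perp$. Tensor products of parallel frames of $u^\perp$ and $v^\perp$ are parallel in the normal bundle, so the copies of $\pi'$ are preserved by parallel transport. The priors $\pi_t$ of Lemma 4.5 are supported in $\Theta_k$.

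By (4.3), condition (**K**) reads $(3+c^2)mn>(m+n-1)^2$. Given the bound on $c$, it follows from
$$2(m+n)+\frac{a^2b^2}{mn}>2ab+(a-b)^2+1.$$
This inequality is checked in the following table.

| $(a,b)$ | $(1,1)$ | $(1,2)$ | $(2,2)$ | $(2,3)$ | $(3,3)$ |
|---|---|---|---|---|---|
| Right side | 3 | 6 | 9 | 14 | 19 |
| Left side for $k=1$ | 5 | 8 | 12 | 16 | 21 |
| Lower bound on the left side for $k=2$ | 8 | 10 | 13 | 17 | 21 |
| Lower bound on the left side for $k\ge3$ | 12 | 14 | 16 | 18 | 20 |

Hence $V(\Theta_k)>m+n+1+V(\Theta_{k-1})$. With (4.4), this proves (**G**). It also gives $V(\Theta_k)>(m+1)(n+1)-ab=k(k+a+b)$, which completes the induction. □

*Remark 4.2.* Condition (**K**) is only sufficient, and we make no claim about other pairs $(a,b)$.

## Appendix A Notations, conventions, and standard results

We write $\mathcal M_1(\Theta)$ for the probability measures on $\Theta$, $\mu(g)$ for $\int g\,d\mu$, and $m_p$ for the $p$-th absolute moment of $N(0,1)$. The norm $|\cdot|$ is Euclidean, also for matrices and tensors. We set $V(\emptyset)=0$. Both $B$ and $V$ are invariant under translations.

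The distance between two closed subsets of $\mathbb R^N$ is the Hausdorff distance between their stereographic images in the sphere, with the point at infinity added to each. The closed sets form a compact metric space for this distance, and convergence is that of Kuratowski.

(**A1**) For every non-empty closed $\Theta$, a minimax rule exists and has maximal risk $V(\Theta)$. This is Le Cam's minimax theorem; see Corollary 2.4 in Delatte (2026). By convexity of the loss, the rule can be taken non-randomized. If $\pi$ is maximin, every minimax rule is Bayes for $\pi$ and has risk $V(\Theta)$ at $\pi$-almost every point.

(**A2**) For normal noise, $V(\Theta_1\times\Theta_2)=V(\Theta_1)+V(\Theta_2)$, as product priors and product rules show. We have $V(\mathbb R)=m_p$. For $p=2$, the value is also invariant under rotations, so $V(F)=\dim F$ for a subspace $F$.

(**A3**) For normal noise and $p=2$, the Bayes rule is $\delta_\pi(x)=x+\nabla\log f_\pi(x)$. It determines $\pi$, so a maximin prior is unique. Its Jacobian is the posterior covariance $\Sigma(x)$. If $\pi$ has a second moment, then $z=X-\delta_\pi(X)$ satisfies $\mathbb Ez=0$, $\mathbb EzX^\top=I$ and $\mathbb Ezz^\top=I-\mathbb E\Sigma$. For every prior, Stein's identity gives
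$$r(\delta_\pi,\theta)=\mathbb E_\theta\big[2\operatorname{tr}\Sigma+|z|^2\big]-N\ge\mathbb E_\theta\operatorname{dist}(X,\operatorname{supp}\pi)^2-N.$$
The inequality holds because $\operatorname{tr}\Sigma+|z|^2$ is the posterior mean of the squared distance from the parameter to $X$.

(**A4**) For an unrestricted normal mean, the rule $X$ is admissible in dimension one under every $L^p$ loss (Brown, 1966), and in dimension two under $L^2$ loss (Stein, 1956). By Jensen's inequality, it remains admissible among randomized rules.

(**A5**) A Hausdorff limit of compact sets belonging to a single semialgebraic family is semialgebraic (Bröcker, 1992; van den Dries, 2005). We also use curve selection, semialgebraic choice, and the monotonicity theorem, by which a semialgebraic function of one variable is eventually $C^1$ and monotone; see van den Dries (1998).
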